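\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M^d}
\newcommand{\B}{\mathcal B}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dv}{\mathbf{div}_g}

\title{Time Costs No Dimension: Optimal Neural Network Approximation for
Geometry Compatible Hyperbolic Conservation Laws on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weak physics-informed neural network (wPINN) represents the solution of a conservation law by one network in space and time. For geometry-compatible scalar laws on a closed $d$-dimensional manifold with BV data, Zhou and Shi reach $L_1$ accuracy $\varepsilon$ with about $\varepsilon^{-(d+1)}$ weights, which is the cost of a general BV function of $d+1$ variables. We ask whether the time variable has to be paid for, and prove that it does not. ReLU networks of bounded depth with $O(\varepsilon^{-d})$ weights reach accuracy $\varepsilon$ at all times simultaneously. At depth $L$, the least possible number of weights is $\max\{\varepsilon^{-d}/L,\varepsilon^{-d/2}\}$ up to logarithmic factors. The reason is a covering theorem: up to an error $O(h)$, every BV weak solution is constant on $O(h^{-d})$ tubes of radius $O(h)$ that follow characteristics. This requires no convexity of the flux, no piecewise smoothness, and no entropy condition. It also shows that a whole space-time solution can be stored in $O(\varepsilon^{-d}\log\varepsilon^{-1})$ bits and evaluated at any point in polylogarithmic time.
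\end{abstract}

\section{Introduction}

Neural networks are now widely used as trial functions for partial differential equations. For evolution problems they usually treat time as one more input, so that a single network has to hold the entire history of the solution. The size of this network determines the cost of each evaluation and enters the estimates of the quadrature error. It is therefore important to know how small it can be.

For hyperbolic conservation laws, De Ryck, Mishra and Molinaro~\cite{DMM} introduced wPINNs, which are trained on the Kruzkov entropy residual. Zhou and Shi~\cite{ZS} extended the method to the geometry-compatible laws of Ben-Artzi and LeFloch~\cite{BL} on a closed manifold $\M$. They approximate an entropy solution with BV data to accuracy $\varepsilon$ in $L_1(\M\times[0,T])$ by a ReLU network with depth $O(\log\varepsilon^{-1})$ and $O(\varepsilon^{-(d+1)}\log\varepsilon^{-1})$ weights. Their network interpolates $\varepsilon^{-1}$ time slices, each costing about $\varepsilon^{-d}$ weights. The ambient dimension has disappeared from the exponent, but time still counts as a dimension. This leads to our question.

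\begin{quote}
\emph{Does a solution with shocks need a larger network than its initial datum does?}
\end{quote}

The construction in~\cite{ZS} uses a bound on the spatial variation and Lipschitz continuity in time with values in $L_1$. These properties cannot give a better exponent, since every Lipschitz function of $d+1$ variables has them. On the other hand, by $L_1$ contraction, about $\varepsilon^{-d}$ bits of initial data determine an entropy solution to accuracy $\varepsilon$. This does not produce a small network, because to decode those bits one has to solve the equation.

Earlier approximation results are of two kinds. Those of the first kind resolve all $d+1$ variables. Besides~\cite{ZS}, they include the emulation of a difference scheme by De Ryck and Mishra~\cite{DM} and the recent analysis of piecewise smooth solutions by Cao, Li and Li~\cite{CLL}, whose networks are as large as a space-time mesh. On a cube, Siegel's very deep networks~\cite{Si} approximate any BV function of $d+1$ variables with $O(\varepsilon^{-(d+1)/2})$ weights. Results of the second kind use a representation by characteristics. Laakmann and Petersen~\cite{LP} treat linear transport in this way. The closest work to ours is that of Rim and Welper~\cite{RW}, who need only $O(\varepsilon^{-1})$ trainable weights in one space dimension with a strictly convex flux. In their setting characteristics are ordered and never leave a shock. Neither property is available for a general flux in several dimensions, and we know of no result that removes the time variable there.

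Our contributions are as follows.
\begin{itemize}
\item We prove a covering theorem for BV weak solutions with an arbitrary smooth geometry-compatible flux. Space-time can be covered by $O(h^{-d})$ characteristic tubes on which the solution is constant up to a total error $O(h)$ at every time. Their number is controlled by $\int_0^T\TV(u(t))\,dt$, however complicated the shocks are.
\item We construct networks of bounded depth with $O(\varepsilon^{-d})$ weights. Compared with~\cite{ZS}, this removes a factor $\varepsilon^{-1}\log\varepsilon^{-1}$ from the size and the logarithm from the depth, and the error bound is uniform in time.
\item We determine the optimal size at every depth, up to logarithmic factors. For unrestricted depth the exponent is $d/2$, in place of the exponent $(d+1)/2$ for general BV functions.
\item We show that a solution can be stored in about $\varepsilon^{-d}$ bits and evaluated in polylogarithmic time. This holds even for non-entropic solutions, which are not determined by their data.
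\end{itemize}

Several ingredients are borrowed. That each level set is transported with its own velocity, up to a source term, is the idea of Brenier's transport-collapse scheme~\cite{Br} and of the kinetic formulation~\cite{LPT}. Our Lemma~\ref{lem:level} is a direct consequence of this idea and Vol'pert's chain rule. Moving meshes were used in one dimension by Lucier~\cite{Lu}. Searching through a hierarchy of nets comes from computational geometry~\cite{KL,GGN}, bit extraction from~\cite{BMM,Ya}, and the use of medians to repair rounding from~\cite{LSYZ,Si}. The lower bound adapts the usual VC-dimension argument~\cite{Ya,Si} and is included to show sharpness. The new step is the covering theorem, together with the fact behind it that nearby tubes cannot move relative to each other.

Section~\ref{sec:main} fixes the setting and states the main theorem. Sections~\ref{sec:tube}, \ref{sec:approx} and~\ref{sec:lower} present the covering theorem, the upper bounds and the lower bound. Section~\ref{sec:proof} combines them. The detailed proofs are in the Appendix.

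\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Geometry-Compatible Conservation Laws}

Let $(\M,g)$ be a smooth, closed, oriented Riemannian manifold of dimension $d\ge2$, isometrically embedded in $\mathbb R^D$. We write $|x-y|$ for the Euclidean distance and $\B(y,r)=\{x\in\M:|x-y|<r\}$. Let $f_x(k)$ be a tangent vector field, smooth in $(x,k)\in\M\times\mathbb R$, such that $\dv f_x(k)=0$ for each constant $k$. We consider
\begin{equation}\label{eq:law}
\partial_tu+\dv f_x(u)=0 .
\end{equation}
The field $a_k:=\partial_kf(k)$ is divergence free, so its flow $\phi_k^t$ preserves volume.

Fix $M>0$. Unless stated otherwise, constants $c,C>0$ depend only on the embedded manifold, $f$ and $M$.

\begin{definition}
For $T,V\ge1$, the class $\mathcal U(T,V)$ consists of the distributional solutions $u\in C([0,T];L_1(\M))$ of~\eqref{eq:law} with $|u|\le M$ and $\TV(u(t))\le V$ for all $t$. We write $\mu_t$ for the variation measure $|\nabla_gu(t)|$, whose mass is $\TV(u(t))$.
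\end{definition}

No entropy condition is imposed in this definition. Entropy solutions are covered by the following result.

\begin{proposition}[Theorem 4.4 in~\cite{BL}]\label{prop:BL}
If $\|u_0\|_{L_\infty}\le M$ and $\TV(u_0)\le V_0$, then the entropy solution with datum $u_0$ belongs to $\mathcal U(T,e^{CT}(1+V_0))$.
\end{proposition}

\subsection{Neural Network Classes}

A network is an alternating composition of affine maps and the componentwise ReLU $\sigma(z)=\max\{z,0\}$. Its \emph{depth} is the number of hidden layers, and its \emph{size} is the number of nonzero weights and biases. We denote by $\mathcal F(L,S,B,F)$ the networks $\mathbb R^{D+1}\to\mathbb R$ with depth at most $L$, size at most $S$, parameters bounded by $B$ and output bounded by $F$. The values $B=\infty$ and $F=\infty$ are allowed. We use two known facts.

\begin{proposition}\label{prop:known}
\textup{(a)} Let $G\in C^\infty([0,1]^m)$ and $0<h<1/2$. There is a network of size at most $C_Gh^{-1}$ that approximates $G$ uniformly within $h$. It can be chosen with depth bounded in terms of $m$ \textup{\cite[Theorem 1.1]{LSYZ}}, or with depth at most $C_G\log h^{-1}$ and parameters bounded by one \textup{\cite[Theorem 5]{SH}}.

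\textup{(b)} The sign functions of the networks with a fixed architecture of depth $L\ge1$ and $S\ge2$ parameters have VC-dimension $O(SL\log S)$ \textup{\cite{BHLM}}.
\end{proposition}

In (a), both theorems are applied with smoothness order $2m$.

\subsection{Construction of Characteristic Tubes}

Set $R=20\sqrt D$. The small constants $h_0,\theta>0$ are fixed in Appendices~\ref{app:not} and~\ref{app:tube}.

\begin{definition}\label{def:tube}
Let $u\in\mathcal U(T,V)$ and $0<h\le h_0$. An $h$-tube born at $(y,s)\in\M\times[0,T]$ consists of a level, an axis and a time interval. The level $k\in[-M,M]$ is a median of $u(s)$ on $\B(y,h)$. The axis is $\gamma(t)=\phi_k^{t-s}(y)$, $t\in\mathbb R$. The cost up to time $t$ is
\begin{equation}\label{eq:cost}
\int_s^t\Bigl[\mu_r\bigl(\B(\gamma(r),2Rh)\bigr)+h^d\Bigr]dr .
\end{equation}
If the cost reaches $\theta h^d$ at a time $\bar s<T$, the tube dies at $\bar s$, and its interval is $I=[s,\bar s)$. Otherwise $\bar s=T$ and $I=[s,T]$. The tube is alive at the times in $I$.
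\end{definition}

Every tube satisfies $\bar s-s\le\theta$, and every tube that dies satisfies $\bar s-s\ge\theta h^d/(2V)$.

\subsection{Main Results}

Fix $T\ge1$ and $V_0>0$. Let $S(\varepsilon,L)$ be the least $S$ such that every entropy solution with $\|u_0\|_{L_\infty}\le M$ and $\TV(u_0)\le V_0$ lies within $\varepsilon$, in $L_1(\M\times[0,T])$, of some network in $\mathcal F(L,S,\infty,\infty)$.

\begin{theorem}\label{thm:main}
There is a depth $L_0$, independent of $T$ and $V_0$, such that for all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:main1}
S(\varepsilon,L_0)\le C\varepsilon^{-d},
\end{equation}
and, for every $L\ge L_0$,
\begin{equation}\label{eq:main2}
\frac{c}{\log\varepsilon^{-1}}
\le\frac{S(\varepsilon,L)}{\max\{\varepsilon^{-d}/L,\ \varepsilon^{-d/2}\}}
\le C(\log\varepsilon^{-1})^{10}.
\end{equation}
Here $c,C$ may also depend on $T$ and $V_0$, but not on $\varepsilon$ or $L$. The upper bounds remain true when the error is measured in $\sup_{t\le T}\|\cdot\|_{L_1(\M)}$.
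\end{theorem}

\begin{remark}
The bound on the wPINN loss of the approximating network in~\cite{ZS} uses only its $L_1$ errors in space-time and at $t=0$, so it applies to our networks as well. The quantity $SL\log S$, which governs the quadrature error there, falls from order $\varepsilon^{-(d+1)}(\log\varepsilon^{-1})^3$ to order $\varepsilon^{-d}\log\varepsilon^{-1}$. By Theorem~\ref{thm:lower}, no choice of architecture brings it below order $\varepsilon^{-d}$.
\end{remark}

\begin{remark}
The dependence on the time horizon is explicit: Theorem~\ref{thm:shallow} gives size $CTV^{d+1}\varepsilon^{-d}$. The experiments in~\cite{ZS} use fluxes $f_x(u)=x\times\Psi(u)$ on $\mathbb S^2$. For these the $a_k$ are Killing fields, and the total variation of an entropy solution does not increase~\cite{LM}. Hence bounded depth and size $CT(1+\TV(u_0))^3\varepsilon^{-2}$ give accuracy $\varepsilon$ at every $t\le T$.
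\end{remark}

\begin{remark}
These are results on representation. The tubes are built from the solution, and we do not claim that training finds the networks. The deep networks in~\eqref{eq:main2} use high-precision weights, as is usual with bit extraction. At bounded depth, one logarithm separates our upper and lower bounds.
\end{remark}

\section{Tube Covering Analysis}\label{sec:tube}

The following theorem contains all the information that we need about the shocks.

\begin{theorem}\label{thm:tube}
Let $u\in\mathcal U(T,V)$ and $0<h\le h_0$. There is a family $\mathcal T$ of $h$-tubes $(k_j,\gamma_j,I_j)$ with
\begin{equation}\label{eq:count}
\#\mathcal T\le Ch^{-d}\int_0^T\bigl(1+\TV(u(t))\bigr)dt
\end{equation}
such that the following holds for every $t\in[0,T]$.
\begin{enumerate}
\item[\textup{(i)}] The balls $\B(\gamma_j(t),2h)$ with $t\in I_j$ cover $\M$.
\item[\textup{(ii)}] Their centers are at mutual distance greater than $h/2$.
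\item[\textup{(iii)}] $\displaystyle\sum_{j:\,t\in I_j}\int_{\B(\gamma_j(t),Rh)}|u(x,t)-k_j|\,dx\le Ch\,\TV(u(t))$.
\end{enumerate}
\end{theorem}

The count can be understood from two cases. Where $u$ is Lipschitz, a tube lives for a time of order one. At a strong shock it may live only for a time of order $h$, but such a shock meets only about $h^{1-d}$ tubes at a time. Both cases contribute $h^{-d}$ tubes. In general, each tube that dies has used up a fixed share $\theta h^d$ of the space-time variation and volume. The difficulty is that tubes have different velocities. They might therefore gather in one place and all be charged for the same variation. We rule this out by showing that two nearby tubes keep almost the same distance for as long as both are alive. The proof is in Appendix~\ref{app:tube}.

\section{Approximation Error Analysis}\label{sec:approx}

Throughout this section $u\in\mathcal U(T,V)$, $0<\varepsilon<1/2$, and
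\[
N:=TV^{d+1}\varepsilon^{-d},\qquad \ell:=\log(2TV/\varepsilon).
\]
We call $v$ an \emph{$\varepsilon$-approximation} of $u$ if $\|u(t)-v(t)\|_{L_1(\M)}\le\varepsilon$ for all $t\in[0,T]$.

Tubes with nearly equal levels become straight in a common moving frame. A network can compute these frames once and then test each tube with a bounded number of neurons.

\begin{theorem}\label{thm:shallow}
Each of the classes $\mathcal F(C,CN,\infty,M)$ and $\mathcal F(C\ell,CN,1,M)$ contains an $\varepsilon$-approximation of $u$.
\end{theorem}

A network with far fewer than $N$ weights cannot test every tube. It has to search for the relevant one, and the next theorem provides the search. A \emph{word} is a string of $O(\ell)$ bits. A \emph{step} is an addition, subtraction, multiplication, shift or comparison of words, or the reading of one word from a table.

\begin{theorem}\label{thm:table}
There is an algorithm, independent of $u$ and using a bounded number of word registers, with the following property. Each $u\in\mathcal U(T,V)$ has an $\varepsilon$-approximation $\tilde u$ and a table of at most $CN$ words from which the algorithm computes $\tilde u(x,t)$ in $C\ell^2$ steps, given $O(\ell)$ binary digits of $(x,t)$.
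\end{theorem}

In particular, $\mathcal U(T,V)$ is covered by $\exp(CN\ell)$ balls of radius $\varepsilon$ in the norm $\sup_t\|\cdot\|_{L_1}$. Thus, under a BV bound, the set of all weak solutions has the same metric entropy exponent as the set of their initial data.

\begin{theorem}\label{thm:deep}
For every $1\le K\le\sqrt N$, the class $\mathcal F(CK\ell^4,CN\ell^6/K,\infty,M)$ contains an $\varepsilon$-approximation of $u$.
\end{theorem}

The three proofs are in Appendix~\ref{app:approx}.

\section{Lower Bound Analysis}\label{sec:lower}

Small smooth bumps survive for a time of order one. This forces the following bound, even for the weaker space-time norm.

\begin{theorem}\label{thm:lower}
There is $c>0$, depending also on $V_0$, such that for all small $\varepsilon$ and all $L\ge1$, any integer $S\ge\max\{2,S(\varepsilon,L)\}$ satisfies
\[
S\min\{L,S\}\log S\ge c\varepsilon^{-d}.
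\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:BL}, the solutions in question lie in $\mathcal U(T,V)$ for a fixed $V$. We apply Section~\ref{sec:approx} with accuracy $\varepsilon/T$, so that $N\asymp\varepsilon^{-d}$ and $\ell\asymp\log\varepsilon^{-1}$. Theorem~\ref{thm:shallow} gives~\eqref{eq:main1}.

Let $C_1$ be the constant in Theorem~\ref{thm:deep}. If $L_0\le L\le C_1\ell^4$, the upper bound in~\eqref{eq:main2} follows from~\eqref{eq:main1}. Otherwise take $K=\min\{L/(C_1\ell^4),\sqrt N\}$. The resulting network has depth at most $L$ and size at most $C\ell^{10}\max\{N/L,\sqrt N\}$.

For the lower bound, put $S=\max\{2,S(\varepsilon,L)\}$. We may assume $S\le\varepsilon^{-d}$, so that $\log S\le d\log\varepsilon^{-1}$. By Theorem~\ref{thm:lower}, both $SL$ and $S^2$ are at least $c\varepsilon^{-d}/\log\varepsilon^{-1}$. In particular $S=S(\varepsilon,L)$ for small $\varepsilon$, and~\eqref{eq:main2} follows.
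\end{proof}

\section*{Appendix}

Appendix~\ref{app:not} records elementary estimates. Appendix~\ref{app:tube} proves the covering theorem, Appendix~\ref{app:approx} builds the networks and the table, and Appendix~\ref{app:lower} proves the lower bound.

\appendix
\section{Notations}\label{app:not}

\noindent\textbf{\textit{Balls.}} We write $dx$ for the Riemannian volume and $|E|$ for the volume of a set. There is $r_0\in(0,1)$ such that, for $r\le r_0$ and $w\in\mathrm{BV}(\M)$,
\begin{gather}
cr^d\le|\B(y,r)|\le Cr^d,\label{eq:vol}\\
\int_{\B(y,r)}\int_{\B(y,r)}|w(x)-w(x')|\,dx\,dx'\le Cr^{d+1}|\nabla_gw|\bigl(\B(y,2r)\bigr).\label{eq:poin}
\end{gather}
The second estimate is the Poincar\'e inequality, in normal coordinates, on the geodesic ball of radius $2r$. That ball lies between $\B(y,r)$ and $\B(y,2r)$. We set $h_0=r_0/(3R)$.

\smallskip
\noindent\textbf{\textit{Flows.}} Choose $\Lambda\ge1$ such that, for $|k|,|k'|\le M$,
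\[
|a_k(x)|\le\Lambda,\qquad |a_k(x)-a_{k'}(y)|\le\Lambda(|x-y|+|k-k'|).
\]
With $\tau_0=(\log2)/\Lambda$, Gronwall's inequality gives
\begin{equation}\label{eq:flow}
|\phi_k^t(x)-\phi_{k'}^t(y)|\le2|x-y|+|k-k'|,\qquad |t|\le\tau_0 .
\end{equation}
We extend $\Phi(x,k,t):=\phi_k^t(x)$ from $\M\times[-M,M]\times[-1,1]$ to a smooth map on a slightly larger box in $\mathbb R^{D+2}$.

\smallskip
\noindent\textbf{\textit{Time regularity.}} For smooth $w$, geometry compatibility gives $\dv f(w)=a_w\cdot\nabla_gw$. By strict approximation, $\dv f(w)$ is a measure of mass at most $\Lambda\TV(w)$ whenever $w\in\mathrm{BV}$ and $|w|\le M$. Hence every $u\in\mathcal U(T,V)$ satisfies
\begin{equation}\label{eq:time}
\|u(t)-u(t')\|_{L_1(\M)}\le\Lambda V|t-t'|.
\end{equation}
In particular $u\in\mathrm{BV}(\M\times(0,T))$, and the variation of its spatial gradient is $\mu_t\,dt$.

\section{Analysis of the Tube Covering}\label{app:tube}

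Fix $u\in\mathcal U(T,V)$. We first bound the rate at which a level set departs from its own flow.

\begin{lemma}\label{lem:level}
Let $|k|\le M$ and $0\le s\le t\le T$. Let $O\subset\M$ be open, and put $O_r=\phi_k^{r-s}(O)$. Then
\[
\Bigl|\,|\{u(t)>k\}\cap O_t|-|\{u(s)>k\}\cap O|\,\Bigr|\le\Lambda\int_s^t\mu_r(O_r)\,dr .
\]
The same estimate holds for the sets $\{u<k\}$.
\end{lemma}

\begin{proof}
For smooth $U:\mathbb R\to\mathbb R$, set
\[
Q_x(z)=\int_k^zU'(\zeta)a_\zeta(x)\,d\zeta,\qquad \nu_U=\partial_tU(u)+\dv Q_x(u).
\]
In a chart, apply the chain rule~\cite[Theorem 3.96]{AFP} to the BV map $(x,u)$. It says that the diffuse part of the derivative of a $C^1$ function of this map obeys the classical rule, while the jump part is given by the difference of the traces. The terms with explicit $x$-derivatives cancel, because $\dv Q_x(z)=0$ for constant $z$.

Let $\widetilde D$ denote the diffuse derivative and $\tilde u$ the approximate limit of $u$. Let $J_u$ be the jump set, with traces $u^\pm$ and normal $(n_1,\dots,n_d,n_t)$. We obtain
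\[
\frac{\nu_U}{\sqrt{\det g}}
=U'(\tilde u)\bigl(\widetilde D_tu+a^i_{\tilde u}\widetilde D_iu\bigr)
+\Bigl(\int_{u^-}^{u^+}U'(\zeta)p(\zeta)\,d\zeta\Bigr)\mathcal H^d|_{J_u},
\qquad p(\zeta):=n_t+a_\zeta^in_i .
\]
For $U(z)=z$ the left side is zero by~\eqref{eq:law}. The two measures on the right are mutually singular, so both vanish in that case. Consequently the first term vanishes for every $U$, and $\int_{u^-}^{u^+}p=0$ almost everywhere on $J_u$. Thus $p$ has a zero between $u^-$ and $u^+$, and on that interval
\[
|p|\le\Lambda|u^+-u^-|\,(g^{ij}n_in_j)^{1/2}.
\]
The jump part of $\mu_t\,dt$ is $\sqrt{\det g}\,|u^+-u^-|(g^{ij}n_in_j)^{1/2}\mathcal H^d|_{J_u}$. Therefore
\begin{equation}\label{eq:source}
|\nu_U|\le\Lambda\|U'\|_{L_1(\mathbb R)}\,\mu_t\,dt .
\end{equation}

Now let $U$ be nondecreasing, with $U=0$ on $(-\infty,k]$ and $U=1$ on $[k+\delta,\infty)$. Then $|Q_x(u)-U(u)a_k|\le\Lambda\delta$. Take $\psi\in C_c^\infty(O)$ with $0\le\psi\le1$, and put $\psi_r=\psi\circ\phi_k^{s-r}$, so that $\partial_r\psi_r+a_k\cdot\nabla_g\psi_r=0$. We test $\nu_U$ with $\psi_r$ on $(s,t)$. Since $U(u)\in C([0,T];L_1)$, estimate~\eqref{eq:source} gives
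\[
\Bigl|\int U(u(t))\psi_t\,dx-\int U(u(s))\psi\,dx\Bigr|
\le\Lambda\int_s^t\mu_r(O_r)\,dr+\Lambda\delta\int_s^t\|\nabla_g\psi_r\|_{L_1}dr .
\]
Let $\delta\to0$ and then $\psi\uparrow\mathbf 1_O$. For $\{u<k\}$, use a nonincreasing $U$ that equals one below $k-\delta$ and zero above $k$.
\end{proof}

From now on we require $3\theta\le\tau_0$, and $\Lambda\theta h^d\le|\B(y,h)|/4$ for all $y$ and $h\le h_0$. The constants in the next two proofs do not depend on $\theta$.

\begin{lemma}\label{lem:median}
For every $h$-tube $(k,\gamma,I)$ and every $t\in I$,
\[
\int_{\B(\gamma(t),Rh)}|u(x,t)-k|\,dx\le Ch\,\mu_t\bigl(\B(\gamma(t),2Rh)\bigr).
\]
\end{lemma}

\begin{proof}
Let the tube be born at $(y,s)$, and take $O=\B(y,h)$. For $r\in I$ we have $|O_r|=|O|$, and $O_r\subset\B(\gamma(r),2h)$ by~\eqref{eq:flow}. The level $k$ is a median and the cost is at most $\theta h^d$. Hence Lemma~\ref{lem:level} gives
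\[
|\{u(t)>k\}\cap O_t|\le\tfrac12|O|+\Lambda\theta h^d\le\tfrac34|O|.
\]
So the set $E=\{u(t)\le k\}\cap O_t$ has volume at least $ch^d$. For $x'\in E$ we have $(u(x,t)-k)_+\le|u(x,t)-u(x',t)|$. Integrate over $x'\in E$ and $x\in\B(\gamma(t),Rh)$, and apply~\eqref{eq:poin}. This bounds the integral of $(u-k)_+$. The sets $\{u<k\}$ give the bound for $(u-k)_-$ in the same way.
\end{proof}

\begin{lemma}\label{lem:rigid}
If $\theta$ is small enough, the following holds. Let $(k,\gamma,I)$ be an $h$-tube and $(k',\gamma',I')$ an $h'$-tube, where $h\le h'\le2h$. Put $\rho(t)=|\gamma(t)-\gamma'(t)|$. If $\rho(t_0)\le10h$ for some $t_0\in I\cap I'$, then
\[
|\rho(t)-\rho(t_0)|<h/2\qquad\text{for all }t\in I\cap I'.
\]
\end{lemma}

\begin{proof}
Suppose not. By continuity there is an interval $J\subset I\cap I'$, with endpoints $t_0$ and $t_1$, such that $|\rho(t_1)-\rho(t_0)|=h/2$ and $\rho\le11h$ on $J$. For $t\in J$, the ball $\B(\gamma(t),h)$ lies in both $\B(\gamma(t),Rh)$ and $\B(\gamma'(t),Rh')$. Integrating $|k-k'|\le|u-k|+|u-k'|$ over this ball and using Lemma~\ref{lem:median}, we get
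\[
h^d|k-k'|\le Ch\Bigl[\mu_t\bigl(\B(\gamma(t),2Rh)\bigr)+\mu_t\bigl(\B(\gamma'(t),2Rh')\bigr)\Bigr].
\]
Now integrate over $J$. Each tube has cost at most $\theta(2h)^d$, so $|k-k'|\,|J|\le C\theta h$. Since also $|J|\le\theta$,
\[
\frac h2\le\int_J|a_k(\gamma)-a_{k'}(\gamma')|\,dt\le\Lambda\bigl(11h+|k-k'|\bigr)|J|\le C\theta h .
\]
This is impossible for small $\theta$.
\end{proof}

We fix such a $\theta$ for the rest of the paper.

\begin{proof}[Proof of Theorem~\ref{thm:tube}]
We build $\mathcal T$ forward in time. An \emph{inspection} takes place at each multiple of $h/\Lambda$ in $[0,T]$, including $0$, and whenever a tube dies. At an inspection time $s$ we repeat the following for as long as possible: choose a point $y$ at distance at least $h$ from the current positions of all living axes, and start a tube at $(y,s)$.

Each inspection creates finitely many tubes, by compactness. A tube cannot die within time $\theta h^d/(2V)$ of its birth. Induction over consecutive intervals of this length shows that there are finitely many inspections.

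(i) After an inspection, every point is at distance less than $h$ from a living axis. Before the next inspection no tube dies, and each axis moves by at most $h$.

(ii) Let two tubes be alive at time $t$. Both were alive when the later one was created, and their axes were then at least $h$ apart. If their distance at time $t$ were at most $h/2$, this would contradict Lemma~\ref{lem:rigid}.

By (ii) and~\eqref{eq:vol}, at most $Ch^{-d}$ tubes are alive at any time $t$, and each point lies in at most $C$ of their balls $\B(\gamma_j(t),2Rh)$. Hence
\begin{equation}\label{eq:overlap}
\sum_{j:\,t\in I_j}\mu_t\bigl(\B(\gamma_j(t),2Rh)\bigr)\le C\,\TV(u(t)).
\end{equation}
Together with Lemma~\ref{lem:median}, this proves (iii).

Each tube that dies has cost exactly $\theta h^d$. Summing~\eqref{eq:cost} and using~\eqref{eq:overlap},
\[
\theta h^d\cdot\#\{\text{tubes that die}\}\le C\int_0^T\bigl(\TV(u(t))+1\bigr)dt .
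\]
The remaining tubes are alive at time $T$, so there are at most $Ch^{-d}$ of them. Since $T\ge1$, estimate~\eqref{eq:count} follows.
\end{proof}

We will also use (iii) at a nearby time. By~\eqref{eq:time} and the bounded overlap, for $t,t'\in[0,T]$ with $|t-t'|\le h$,
\begin{equation}\label{eq:near}
\sum_{j:\,t'\in I_j}\int_{\B(\gamma_j(t'),Rh)}|u(x,t)-k_j|\,dx\le CVh .
\end{equation}

\section{Analysis of Approximation Error}\label{app:approx}

A real number is carried through a layer by $z=\sigma(z)-\sigma(-z)$. Absolute values, minima and maxima of a bounded number of inputs are computed exactly by networks of bounded size.

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Take the family $\mathcal T$ of Theorem~\ref{thm:tube} with $h=c\varepsilon/V$ and $c$ small. Then $\#\mathcal T\le CN$. We divide the proof into four parts.

\textbf{Part 1: moving frames.} Put $\kappa_l=-M+lh$ for $0\le l\le m:=\lfloor2M/h\rfloor$, and $t_n=n\theta$ for $0\le n\le T/\theta$. Apply Proposition~\ref{prop:known}(a) to $\Phi$. It gives networks $P_{l,n}$ of bounded depth and size $Ch^{-1}$ with
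\[
|P_{l,n}(x,t)-\phi_{\kappa_l}^{t_n-t}(x)|\le h\qquad\text{for }x\in\M,\ |t-t_n|\le3\theta .
\]
For tube $j$, with endpoints $s_j$ and $\bar s_j$, set
\[
l_j=\lfloor(k_j+M)/h\rfloor,\qquad n_j=\lfloor s_j/\theta\rfloor,\qquad
p_j(x,t)=P_{l_j,n_j}(x,t)-\gamma_j(t_{n_j}).
\]
Suppose $|t-t_{n_j}|\le3\theta$. By~\eqref{eq:flow}, $P_{l_j,n_j}(x,t)$ is within $2h$ of the image of $x$ under $\phi_{k_j}^{t_{n_j}-t}$. This map and its inverse are $2$-Lipschitz, and it sends $\gamma_j(t)$ to $\gamma_j(t_{n_j})$. Thus
\begin{equation}\label{eq:frame}
\tfrac12|x-\gamma_j(t)|-2h\le|p_j(x,t)|\le2|x-\gamma_j(t)|+2h .
\end{equation}

\textbf{Part 2: testing one tube.} Let $\delta=\min\{h/\Lambda,\theta h^d/(2V)\}$, and define
\[
w_j(x,t)=\sigma\Bigl(1-\sigma\bigl(h^{-1}\|p_j(x,t)\|_1-6\sqrt D\bigr)
-\delta^{-1}\sigma(s_j-t)-\delta^{-1}\sigma(t-\bar s_j)\Bigr),
\]
where $\|\cdot\|_1$ is the sum of the absolute values of the coordinates. By~\eqref{eq:frame}, $w_j(x,t)=1$ if $t\in I_j$ and $|x-\gamma_j(t)|\le2h$.

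Conversely, suppose $w_j(x,t)>0$ with $(x,t)\in\M\times[0,T]$. Then $s_j-\delta<t<\bar s_j+\delta$. So~\eqref{eq:frame} applies and gives
\[
|x-\gamma_j(t)|<(12\sqrt D+6)h\le(R-1)h .
\]
The interval $I_j$ has length at least $\delta$ or contains $T$. It therefore contains a time
\begin{equation}\label{eq:three}
t'\in\bigl\{t,\ \max\{t-\delta,0\},\ \min\{t+\delta,T\}\bigr\}.
\end{equation}
Since $\Lambda\delta\le h$, we have $x\in\B(\gamma_j(t'),Rh)$.

\textbf{Part 3: assembly.} Define
\[
A_l=\sum_{j:\,l_j=l}w_j,\qquad
v=-M+h\sum_{l=1}^m\min\Bigl\{1,\sum_{l'\ge l}A_{l'}\Bigr\}.
\]
Then $|v|\le M$ everywhere. At each point of $\M\times[0,T]$, some $w_j$ equals one by Theorem~\ref{thm:tube}(i), and so $v\ge\kappa_{l_j}$. Also $v\le\max\{\kappa_{l_i}:w_i>0\}$. It follows that
\[
|v-u|\le h+\sum_{j:\,w_j>0}|u-k_j| .
\]
Integrate in $x$ and apply~\eqref{eq:near} at the three times~\eqref{eq:three}. We obtain $\|v(t)-u(t)\|_{L_1}\le CVh\le\varepsilon$.

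The depth is bounded. There are $O(T/h)$ frames, each of size $O(1/h)$. Once their outputs are stored in a hidden layer, each $w_j$ costs $O(1)$ weights. The sums over $l'$ cost $O(h^{-2})$ weights. Since $d\ge2$, the total size is at most $C(Th^{-2}+\#\mathcal T)\le CN$.

\textbf{Part 4: parameters bounded by one.} Use the second version of Proposition~\ref{prop:known}(a) for the frames. The depth is now $O(\ell)$, and only a bounded number $q$ of layers contain parameters larger than one. These parameters are at most $2^b$ for an integer $b\le C\ell$. Divide the weights of those $q$ layers by $2^b$. Divide the biases of each layer by the product of the divisors used up to and including that layer. By homogeneity of $\sigma$, the new network computes $2^{-qb}v$, and all its parameters are bounded by one. Appending $O(qb)$ doubling layers, of bounded width and with weights $\pm1$, restores $v$.
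\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Let $h_i=2^{-i}h_0$, and let $h=h_m$ be the first of these numbers below $c\varepsilon/V$, with $c$ small. Then $m\le C\ell$. Theorem~\ref{thm:tube} gives families $\mathcal T_i$ of $h_i$-tubes with $\sum_{i\le m}\#\mathcal T_i\le CN$.

Fix a power of two $\eta\asymp h$ with $\sqrt D\,\eta\le h/4$. A \emph{rounding} of $(x,t)\in\M\times[0,T]$ is a point $(\hat x,\hat t)\in\eta\mathbb Z^{D+1}$, with $\hat t\in[0,T]$, that differs from $(x,t)$ by at most $\eta$ in each coordinate. We shall arrange the following property.
\begin{itemize}
\item[$(*)$] Given any rounding of $(x,t)$, the algorithm returns, within $h$, the level of a tube $j\in\mathcal T_m$ with $\hat t\in I_j$ and $|x-\gamma_j(\hat t)|<3h$.
\end{itemize}
Define $\tilde u(x,t)$ to be the output when all coordinates are rounded down. Then $(*)$ and~\eqref{eq:near} give $\|\tilde u(t)-u(t)\|_{L_1}\le CVh\le\varepsilon$.

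\textbf{Part 1: children.} Call $j'\in\mathcal T_{i+1}$ a \emph{child} of $j\in\mathcal T_i$ if their axes are within $8h_{i+1}$ at some time when both are alive. By Lemma~\ref{lem:rigid}, the axes are then within $9h_{i+1}$ at all such times. Combined with Theorem~\ref{thm:tube}(ii), this has two consequences.

First, at most $C$ children of $j$ are alive at any given time in $I_j$. Second, there are at most $CN$ parent--child pairs in total. To see this, charge each pair to the member that was born later, breaking ties arbitrarily. At that birth time the other member is alive and within $9h_{i+1}$, so each tube is charged at most $C$ times.

We add a root, alive on $[0,T]$, whose children are all the tubes of $\mathcal T_0$. Both consequences remain true.

\textbf{Part 2: the table.} For each tube, store its level $k_j$ and birth point $(y_j,s_j)$ to $C\ell$ bits. If a tube, or the root, has $n_j$ children, their births and deaths divide the grid times in its interval into at most $2n_j+1$ consecutive blocks. The set of living children is constant on each block. Store these blocks in order, each with its first time and its list of living children. Store with the tube the address and the number of its blocks. By Part 1, this takes $CN$ words.

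Store also the Taylor polynomials of $\Phi$ of degree $D+1$ on a dyadic grid whose spacing is a small multiple of $h^{1/(D+2)}$. This takes $Ch^{-1}\le CN$ words. It allows $\gamma_j(\hat t)=\Phi(y_j,k_j,\hat t-s_j)$ to be computed within $h/4$ in a bounded number of steps, whenever $\hat t\in I_j$.

\textbf{Part 3: the search.} Start at the root. At the current node, find the block containing $\hat t$ by binary search. Then move to the listed child whose computed position is closest to $\hat x$. Stop on reaching $\mathcal T_m$.

We claim that the tube $j\in\mathcal T_i$ visited in this way is alive at $\hat t$ and satisfies $|x-\gamma_j(\hat t)|<3h_i$. By Theorem~\ref{thm:tube}(i), some living tube $j^*\in\mathcal T_i$ has $|x-\gamma_{j^*}(\hat t)|<2h_i$. This tube is a child of the previous node. For $i=0$ that holds by definition. For $i\ge1$, the two axes are within $3h_{i-1}+2h_i=8h_i$ by induction. So $j^*$ is among the candidates. Each computed distance is within $h/2$ of the true one, and hence the chosen tube is at distance less than $2h_i+h\le3h_i$. This proves the claim and $(*)$.

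There are $m+1\le C\ell$ binary searches, each of $C\ell$ steps.
\end{proof}

To run this algorithm inside a network, we use a standard form of bit extraction.

\begin{lemma}\label{lem:read}
Let $K\le n$ be powers of two. For any list of $n$ bits, there is a network that maps the binary digits of an address to the corresponding bit. It has depth $O(K+\log n)$ and size $O(n/K+K+\log^2n)$.
\end{lemma}

\begin{proof}
Split the address into a block number $\alpha<n/K$ and a position $\beta<K$. For bits $z$ and $b$, we have $zb=\sigma(z+b-1)$ and $z(1-b)=\sigma(z-b)$. A binary tree of such gates computes the indicators of all possible values of $\alpha$ with $O(n/K)$ weights. Carrying the address along costs $O(\log^2n)$ weights. A linear combination of the indicators gives the integer $r<2^K$ whose digits are the bits of block $\alpha$.

For $i=K-1,\dots,0$, compute $b_i=\sigma(r-2^i+1)-\sigma(r-2^i)$ and replace $r$ by $r-2^ib_i$. The required bit is $\sum_i\sigma(b_i-|\beta-i|)$. This last stage has bounded width and depth $O(K)$.
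\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
We may assume that $K$ and the length $n\asymp N$ of the table are powers of two, with $K\le n$.

Suppose first that the digits of a rounding are given. The state of the algorithm in Theorem~\ref{thm:table} has $O(\ell)$ bits. One step consists of a Boolean circuit with $O(\ell^2)$ gates acting on the state, followed by the reading of one word. Boolean gates are exact ReLU networks of bounded size. After all intermediate values are carried forward, the circuit has depth $O(\ell^2)$ and size $O(\ell^4)$. A word is read by $O(\ell)$ parallel networks from Lemma~\ref{lem:read}. One step therefore needs depth $O(K+\ell^2)$ and size $O(\ell N/K+\ell K+\ell^4)$. Since $K\le N/K$, the $C\ell^2$ steps need depth $O(K\ell^4)$ and size $O(N\ell^6/K)$.

It remains to obtain the digits from the real input. Put $\beta=1/(2D+3)$. We run $2D+3$ copies of the network, indexed by $q=0,\dots,2D+2$. For each coordinate $z$ of $(x,t)$, copy $q$ tries to compute $\hat z=\eta\lfloor z/\eta+q\beta\rfloor$. It forms $w=z/\eta+q\beta$, adds a fixed integer to make $w$ nonnegative, and extracts the $O(\ell)$ digits from the top by
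\[
b_i=\beta^{-1}\bigl[\sigma(w-2^i+\beta)-\sigma(w-2^i)\bigr],\qquad w\leftarrow w-2^ib_i .
\]
This is exact unless the fractional part of $w$ lies in $[1-\beta,1)$. For each of the $D+1$ coordinates, that happens for exactly one $q$. Hence at least $D+2$ copies are exact in every coordinate. Each copy caps its time at the last grid point of $[0,T]$. An exact copy then holds a rounding of $(x,t)$, whose time $\hat t_q$ depends only on $t$ and $q$.

Let $v$ be the median of the $2D+3$ outputs, clipped to $[-M,M]$. The exact copies form a majority, so the median lies between the outputs of two of them. By $(*)$,
\[
|v(x,t)-u(x,t)|\le h+\sum_q\ \sum_{j\in\mathcal T_m:\ \hat t_q\in I_j}
\mathbf 1_{\B(\gamma_j(\hat t_q),3h)}(x)\,|u(x,t)-k_j| .
\]
Now~\eqref{eq:near} gives $\|v(t)-u(t)\|_{L_1}\le CVh\le\varepsilon$, provided the constant in the choice of $h$ is small enough.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:lower}

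\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Constants in this proof may depend on $V_0$. Choose $n\asymp h^{-d}$ points $y_i\in\M$ at mutual distance at least $6h$. Let $\zeta$ be smooth with values in $[0,1]$, equal to one on $[0,2]$ and to zero on $[3,\infty)$. For $\omega\in\{0,1\}^n$, set
\[
u_0^\omega(x)=\beta h\sum_{i=1}^n\omega_i\,\zeta(|x-y_i|/h).
\]
These functions are smooth, with gradients bounded by $C\beta$. We fix $\beta\le\min\{1,M\}$ so small that $\TV(u_0^\omega)\le V_0$.

There is $\tau\in(0,\tau_0]$, independent of $h$ and $\omega$, such that for $t\le\tau$ the map $x\mapsto\phi^t_{u_0^\omega(x)}(x)$ is close enough to the identity in $C^1$ to be a diffeomorphism. Up to time $\tau$, the entropy solution $u^\omega$ is therefore classical and constant along these characteristics. Let $x\in\B(y_i,h)$, $t\le\tau$ and $k=\beta h\omega_i$. By~\eqref{eq:flow}, the point $\phi_k^{-t}\phi_0^t(x)$ lies in $\B(y_i,2h)$, where $u_0^\omega=k$. Thus
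\[
u^\omega=\beta h\omega_i\quad\text{on}\quad Z_i:=\{(\phi_0^t(x),t):x\in\B(y_i,h),\ 0\le t\le\tau\}.
\]
The sets $Z_i$ are disjoint, do not depend on $\omega$, and have measure at least $ch^d$.

Let $v^\omega\in\mathcal F(L,S,\infty,\infty)$ be within $\varepsilon$ of $u^\omega$ in $L_1(\M\times[0,T])$. Choose $z_i\in Z_i$ uniformly at random. By Markov's inequality, the expected number of indices with $\mathbf 1\{v^\omega(z_i)>\beta h/2\}\ne\omega_i$ is at most $C\varepsilon h^{-d-1}$. We take $h$ to be a large multiple of $\varepsilon$, so that this number is at most $n/16$ and $n\asymp\varepsilon^{-d}$.

Averaging over $\omega$, we find points $z_1,\dots,z_n$ for which at least half of all $\omega$ have at most $n/8$ wrong indices. A Hamming ball of radius $n/8$ has at most $2^{0.55n}$ elements. So, for large $n$, the thresholded networks produce at least $2^{n/3}$ different patterns on these points.

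A network of size at most $S$ and depth greater than $S$ is constant. We may therefore assume that all depths are at most $L'=\min\{L,S\}$. After unused neurons are deleted, there are at most $(CS)^{CS}$ architectures, each with $O(S)$ parameters. Either $S\log S\ge cn$, or one architecture produces at least $2^{n/4}$ patterns. In the second case its VC-dimension is at least $cn$ by the Sauer--Shelah lemma, and Proposition~\ref{prop:known}(b) applies. In both cases $SL'\log S\ge c\varepsilon^{-d}$.
\end{proof}

\end{document}
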